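# Safe Online Learning of Multi-Agent Action Models: How Much Can Risk-Free Practice Save?

Claude

*Autonomous unpublished manuscript*

**Background:** Mordoch et al. (2026) proved that learning a safe action model by watching $k$ agents requires $\Omega(N_FB/\epsilon)$ trajectories. Here $N_F$ is the number of fluents, $\epsilon$ is the fraction of problems that may remain unsolved, and $B=\binom{k}{\kappa}N_A^{\kappa}$ counts the ways in which $\kappa$ agents, each with $N_A$ actions, can act together. They left online operation to future work.

**Objectives:** We ask how far this bound can be beaten by a learner that may also act, but may never risk an inapplicable action or a dead end. Actions are deterministic and non-interfering, problems arrive independently, there are no resets, and planning time is not charged.

**Methods:** A joint action with a known outcome can be executed one member at a time, which exposes the members' effects at no risk. We build a learner on this observation and construct domains that limit every safe learner.

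**Results:** Suppose that actions and fluents have at most one parameter, $N_A\ge2$, $N_F\ge2kN_A$, $2\le\kappa\le k/2$, $\epsilon\le1/4$, and the confidence is constant. Then the optimal number of problems is $\Theta(N_FB/(\epsilon\log B))$. If each demonstration has at most $L\le\log_2B$ changes that several actions could explain, it is $N_FB^{L/(L+1)}/(\epsilon L)$, up to a factor $O((kN_A)^{1/(L+1)})$. The learner returns an ordinary action model for each agent, with no macro actions.

**Conclusions:** In this class, risk-free practice saves exactly a logarithmic factor in the worst case. It lowers the exponent of $B$ when demonstrations contain few ambiguous changes.

## 1 Introduction

When several agents act at once and a fluent changes, an observer may be unable to tell which agent changed it. Mordoch et al. (2026) showed that this is costly for *safe* learning, in which every plan of the learned model must work in the real domain. Their MA-SAM algorithm returns a model for each agent, but may remain unable to plan after any number of trajectories. Their MA-SAM$^+$ algorithm adds macro actions for groups of concurrent actions. Neither can escape their lower bound of $\Omega(N_FB/\epsilon)$ trajectories.

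That bound concerns a learner that only watches. A deployed learner also executes plans, and Mordoch et al. name online operation as a direction for future work. **This paper bounds, from both sides, what a learner can gain by acting without taking any risk.**

It may seem that nothing can be gained, because a step with a known outcome teaches nothing. Concurrency creates an exception. If the outcome of a joint action is known, its members can be executed one after another. The final state is still known, but the intermediate states are not, and they show which member did what. The difficulty is to get started: the learner must first meet a problem for which it can certify an *entire* plan.

Table 1 summarizes our bounds. The parameter $L$ bounds the number of *ambiguous changes* in a demonstration, that is, changes of a fluent to which at least two of the concurrent actions are relevant. We write $N=kN_A$.

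*Table 1. Number of problems needed at constant confidence, counting both demonstrations and practice. Actions and fluents have at most one parameter, $N_A\ge2$, $N_F\ge2N$, $2\le\kappa\le k/2$, and $\epsilon\le1/4$. Constant factors are omitted.*

| Setting | Lower bound | Upper bound |
|---|---|---|
| Watching only (Mordoch et al. 2026) | $N_FB/\epsilon$ | |
| Online, $L$ unrestricted | $N_FB/(\epsilon\log B)$ | equal to the lower bound |
| Online, $1\le L\le\log_2B$ | $N_FB^{L/(L+1)}/(\epsilon L)$ | $N^{1/(L+1)}$ times the lower bound |

The bounds agree up to a constant once $L\ge\log_2N$, and up to $O(\sqrt N)$ for every $L$ (Theorem 6.1). Since $N=B^{o(1)}$ as $\kappa$ grows, $L/(L+1)$ is then the exact exponent of $B$.

Our proofs also count demonstrations separately from practice. In the same class, for fixed $L$ and $\epsilon$, only $O(NN_F)$ demonstrations are needed, provided that the learner sees about $B^L$ problems. Up to polynomial factors, it then cannot make do with fewer problems (Corollary 6.2). The underlying upper bound, Theorem 4.5, holds for lifted domains of any arity under injective binding.

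## 2 Background and Related Work

### 2.1 Multi-Agent Planning

We use the MA-PDDL setting of Mordoch et al. (2026). A domain has $k$ agents, a set of lifted fluents, and lifted actions for each agent. An *action model* gives each lifted action a set of preconditions and a set of effects. These are *parameter-bound literals* (pb-literals), meaning literals whose arguments are parameters of the action. A *problem* $\Pi$ specifies objects, an initial state, and a conjunctive goal. A state contains each grounded fluent or its negation.

A *joint action* $J$ is a nonempty set of grounded actions of distinct agents. It is *executable* in a state $s$ if:

1. the preconditions of all its members hold in $s$;
2. the union of their effects contains no complementary pair; and
3. no effect of a member negates a precondition of another member.

Executing $J$ makes all these effects true and leaves the other fluents unchanged. This yields a *triplet* $\langle s,J,s'\rangle$. Conditions 2 and 3 are the non-interference assumptions of Mordoch et al.

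**Observation 1.** *If $J$ is executable in $s$, then its members can be executed one at a time, in any order, with the same final state.*

*Proof.* By condition 3, no member destroys a precondition of a later one. By condition 2, no member undoes an effect of an earlier one. □

A *learned model* is any partial map from pairs $(s,J)$ to successor states. This includes models with macro actions. It is *safe* with respect to an action model $M$ if each of its triplets is a triplet of $M$. It *solves* $\Pi$ if it has a path from the initial state to a goal state.

### 2.2 Action Model Learning

Stern and Juba (2017) introduced safe action model learning, and Juba, Le, and Stern (2021) developed the lifted SAM algorithm. Aineto and Scala (2024) described safe models through the set of all models consistent with the data.

The closest work is Mordoch et al. (2026). Their Theorem 4.8 gives a lower bound of $\Omega((N_FB+\log(1/\delta))/\epsilon)$ trajectories for propositional domains with $N_A\ge2$, $N_F\ge2kN_A$, and $\epsilon,\delta<1/4$. We use their three inference rules and their idea of learning the outcome of a group of actions. Our hard domains borrow their flag fluents and their padding with trivial problems. They also serialize macro actions in order to validate plans. We use serialization to collect information.

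Online learners such as those of Lamanna et al. (2021) and Jewett et al. (2026) choose informative actions in single-agent domains. Verma et al. (2021) learn by querying an agent, and Walsh and Littman (2008) bound the number of traces requested from a teacher. Avoiding irreversible mistakes is a standard goal in safe exploration (Moldovan and Abbeel 2012). We know of no earlier bounds on what risk-free execution adds to concurrent demonstrations.

Lemma 4.4 below is an Occam argument (Blumer et al. 1987), applied to a sample too small to give high coverage. Small samples were studied in a similar spirit in weak learning (Goldman et al. 1995).

## 3 Problem Definition

An *environment* consists of a real action model $M^*$, a distribution $D$ over solvable problems, and a *team*. Given a problem and a state from which its goal is reachable, the team executes a plan from that state. It may randomize, independently of earlier rounds. Its joint actions have at most $\kappa$ members.

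The learner knows the names and parameters of the actions and fluents. In each of $T$ rounds, it is shown an independent problem drawn from $D$. It may execute joint actions, observing the state after each. It then either ends the round or hands control to the team and watches it finish. The latter is a *demonstration*. A problem cannot be restarted.

After round $T$ the learner returns a learned model. The *coverage* of this model is the probability that it solves a fresh problem from $D$.

An action model is *consistent* with a history if all observed triplets are its triplets and all problems posed so far are solvable in it. In particular, $M^*$ is always consistent.

**Definition 3.1 (Safe online learner).** A learner is *safe* if both conditions hold:

1. Under every model consistent with the history so far, each joint action that the learner executes is executable and leaves the goal reachable.
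2. The returned model is safe with respect to every model consistent with the final history.

The definition is deliberately permissive, which strengthens the lower bounds. The learner may take steps with unknown outcomes, rely on the problem being solvable, and leave the team to finish what it started.

**Definition 3.2 (Online sample complexity).** For a class of environments, $T(\epsilon,\delta)$ is the least number of rounds with which some safe learner attains coverage at least $1-\epsilon$ with probability at least $1-\delta$ in every environment of the class.

A grounded action $a$ is *relevant* to a grounded literal $l$ if every object of $l$ is an argument of $a$.

**Definition 3.3 (Ambiguous change).** An *ambiguous change* in a trajectory is a step $\langle s,J,s'\rangle$ together with a literal $l\in s'\setminus s$ to which at least two members of $J$ are relevant. We write $L\in\{1,2,\dots,\infty\}$ for an upper bound on the number of ambiguous changes per demonstration.

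**Assumptions.** As in Mordoch et al., states and actions are fully observed, and each grounded action binds its parameters to distinct objects. Sample complexity does not include the cost of planning.

## 4 Serial SAM

If $a$ is relevant to $l$, injective binding implies that exactly one pb-literal of the lifted action of $a$ grounds to $l$. We call the pair of this lifted action and this pb-literal the *slot* $[a,l]$. In any action model, the slot determines whether $l$ is a precondition or an effect of $a$, and likewise for $\neg l$. If $a$ is not relevant to $l$, then neither literal is a precondition or an effect of $a$.

Let $[J,l]$ be the multiset of slots $[a,l]$ over the members $a\in J$ relevant to $l$. A triplet $\langle s,J,s'\rangle$ *witnesses* the following *facts*:

- $\mathrm{NotPre}[a,l]$, for each $l\notin s$ and each $a\in J$ relevant to $l$;
- $\mathrm{NotEff}[a,l]$, for each $l\notin s'$ and each $a\in J$ relevant to $l$;
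- $\mathrm{Gives}[J,l]$, for each $l\in s'\setminus s$.

A Gives fact whose multiset has size at least two is *joint*. All other facts are *local*. A fact is *true of* $M$ if some triplet of $M$ witnesses it.

For a set $K$ of facts, let
$$\mathit{eff}_K(J)=\{l:\mathrm{Gives}[J,l]\in K\}.$$
Let $\mathit{pre}_K(J)$ contain $l$ if some $a\in J$ relevant to $l$ satisfies
$$\mathrm{NotPre}[a,l]\notin K,\qquad\text{or}\qquad \mathrm{NotEff}[a,l]\notin K\ \text{ and }\ l\notin\mathit{eff}_K(J).$$

The learned model $M_K^+$ allows $J$ in $s$ when $\mathit{pre}_K(J)\subseteq s$, and then applies $\mathit{eff}_K(J)$. Using these definitions only for single actions gives an ordinary lifted action model $M_K$, which depends only on the local facts in $K$.

**Algorithm 1: Serial SAM, with parameters $m$ and $n$**

1. Set $K\leftarrow\emptyset$.
2. In each of the first $m$ rounds, hand the problem to the team at once. Add the witnessed facts to $K$.
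3. In each of the next $n$ rounds, test whether $M_K^+$ solves the problem.
   - If it does, take any plan of $M_K^+$ and execute it one single-agent action at a time. Add the witnessed facts to $K$.
   - Otherwise, do not act.
4. Return $M_K$.

If every problem must be solved, those declined in step 3 can be handed to the team and their trajectories ignored. This does not change the number of rounds.

**Example 4.1.** Suppose that there is one fluent $g$, and every problem asks to make it true. The team always executes $\{a,b\}$, so watching never reveals which action produces $g$. After one demonstration, $M_K^+$ allows $\{a,b\}$, while $M_K$ allows neither action. In its first practice round the learner executes $a$ and then $b$. The intermediate state identifies an action that produces $g$, and $M_K$ solves the problem from then on.

### 4.1 Theoretical Analysis

#### 4.1.1 Safety

**Lemma 4.2.** *Suppose that every fact in $K$ is true of $M$. Then $M_K^+$ is safe with respect to $M$. Moreover, $M_K^+$ contains every triplet of $M$ whose witnessed facts all lie in $K$.*

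*Proof.* Let $\mathit{pre}_K(J)\subseteq s$. In this proof, preconditions and effects of members of $J$ refer to $M$. A true NotPre fact excludes a precondition, and a true NotEff fact excludes an effect. Hence all preconditions of the members hold in $s$, and each of their effects lies in $s\cup\mathit{eff}_K(J)$.

Let $l\in\mathit{eff}_K(J)$. Some executable joint action $J'$ made a literal $l'$ true, with $[J',l']=[J,l]$. Equality of these multisets gives a slot-preserving bijection between the members of $J'$ relevant to $l'$ and the members of $J$ relevant to $l$. Therefore:

(∗) Some member of $J$ has effect $l$. No member has effect $\neg l$. There are no two distinct members of which one has effect $l$ and the other has precondition $\neg l$.

Any violation of executability condition 2 or 3 would involve an effect $l\notin s$. Indeed, one of two complementary effects is outside $s$, and so is the negation of any precondition. Such an $l$ belongs to $\mathit{eff}_K(J)$, so (∗) excludes the violation. Thus $J$ is executable in $s$. Its effects include $\mathit{eff}_K(J)$, and its remaining effects already hold in $s$. The predicted successor is therefore correct.

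For the second claim, suppose that $K$ contains the facts witnessed by $\langle s,J,s'\rangle$, and let $l\notin s$. Then $\mathrm{NotPre}[a,l]\in K$ for every relevant $a\in J$. If $l\in s'$, then $l\in\mathit{eff}_K(J)$. Otherwise $\mathrm{NotEff}[a,l]\in K$ for every relevant $a\in J$. In both cases $l\notin\mathit{pre}_K(J)$. So $M_K^+$ allows $J$ in $s$, and by safety it predicts $s'$. □

**Theorem 4.3.** *Serial SAM is a safe online learner, and it reaches the goal in every round in which it acts.*

*Proof.* The recorded facts are true of every consistent model. By Lemma 4.2 and Observation 1, each serialized plan is executable and reaches the goal in every such model. Lemma 4.2 also shows that $M_K$ is safe for single actions. A multi-agent model is safe if each agent's model is safe (Mordoch et al. 2026, Observation 1). □

Adding true facts can only shrink $\mathit{pre}_K(J)$, and safety fixes the outcome of each allowed action. Consequently, the coverage of $M_K$ never decreases.

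#### 4.1.2 Runtime

Recording the facts of a triplet takes time polynomial in the size of the triplet and the number of slots. The model $M_K^+$ is represented by $K$, so its joint actions need not be listed. Each practice round makes one call to a complete planner, and we make no efficiency claim for that call.

#### 4.1.3 Sample Complexity

Let $U$ be an upper bound on the number of local facts. Three times the number of slots suffices. Let $V$ be an upper bound on the number of joint facts that the team can witness. For an integer $r\ge1$, define
$$\Gamma(r)=\Bigg(\sum_{j\le Lr}\binom Vj\Bigg)^{1/r}.$$
The sum is at most $2^V$. For finite $L$ and $0<x\le1$, it is also at most $x^{-Lr}(1+x)^V$. Thus
$$\Gamma(r)\le2^{V/r}\qquad\text{and}\qquad\Gamma(r)\le x^{-L}e^{xV/r}.\tag{1}$$

The next lemma shows that even a small sample covers a guaranteed fraction of the distribution, however the joint facts are correlated.

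**Lemma 4.4.** *Let $Y,Y_1,\dots,Y_r$ be independent and identically distributed. Suppose that each value $y$ determines a set $X(y)$ of size at most $L$ in a universe of size at most $V$. Let $G$ be a set of values, and put $z(S)=\Pr[Y\in G,\ X(Y)\subseteq S]$. Then*
$$\Pr\Big[Y_1,\dots,Y_r\in G\ \text{ and }\ z\big(\textstyle\bigcup_iX(Y_i)\big)<\frac1{e\Gamma(r)}\Big]\le e^{-r}.$$

*Proof.* For a fixed $S$, the probability that all $Y_i$ lie in $G$ and the union equals $S$ is at most $z(S)^r$. The union has at most $Lr$ elements, so it has at most $\Gamma(r)^r$ possible values. Summing over those with $z(S)<1/(e\Gamma(r))$ gives the claim. □

We use two standard Chernoff bounds for a binomial variable $Z$ (Mitzenmacher and Upfal 2005):
$$\mathbb EZ\ge4r\ \Rightarrow\ \Pr[Z\le r]\le e^{-r},\qquad \mathbb EZ\le r/6\ \Rightarrow\ \Pr[Z\ge r]\le2^{-r}.\tag{2}$$

**Theorem 4.5.** *Let $0<\epsilon,\delta<1$, let $u=\lceil U+\ln(4/\delta)\rceil$, and let $r\ge u$ be an integer. If*
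$$m\ge\frac{4r}{\epsilon}\qquad\text{and}\qquad n\ge\frac{4e\,u\,\Gamma(r)}{\epsilon},$$
*then Serial SAM attains coverage at least $1-\epsilon$ with probability at least $1-\delta$.*

*Proof.* Let $\mu$ be the distribution of a pair $(\Pi,\tau)$, where $\Pi\sim D$ and $\tau$ is the team's trajectory from the initial state. Let $X(\tau)$ be the set of joint facts witnessed by $\tau$, so that $|X(\tau)|\le L$.

For a set $R$ of local facts true of $M^*$, define two events:

- $H_R$: the model $M_R$ does not solve $\Pi$;
- $G_R$: every local fact witnessed by $\tau$ lies in $R$.

Call $R$ *bad* if $\mu(H_R)>\epsilon$.

*Demonstrations.* Regard the $m$ demonstrations as the beginning of an infinite independent sequence from $\mu$, and fix a bad $R$. The first $r$ terms that lie in $H_R$ are independent with law $\mu(\cdot\mid H_R)$. By (2), they all occur among the first $m$ terms, except with probability $e^{-r}$. Apply Lemma 4.4 to these $r$ terms, with $G=G_R$.

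There are at most $2^U$ choices of $R$. So with probability at least $1-2^{U+1}e^{-r}\ge1-\delta/2$, neither exceptional event occurs for any bad $R$. Fix such an outcome.

Let $R_0$ and $S_0$ be the local and joint facts of the demonstrations. If $R\supseteq R_0$, every demonstration lies in $G_R$. Hence every bad $R\supseteq R_0$ satisfies
$$\mu\big(H_R\cap G_R\cap\{X(\tau)\subseteq S_0\}\big)\ \ge\ \rho:=\frac{\epsilon}{e\Gamma(r)}.\tag{3}$$

*Practice.* Single actions witness only local facts. Each practice round therefore begins with $K=R\cup S_0$ for some $R\supseteq R_0$.

Suppose that $R$ is bad. For every pair in the event in (3), Lemma 4.2 shows that $\tau$ is a trajectory of $M_K^+$. So with probability at least $\rho$, the new problem is solved by $M_K^+$ but not by $M_K$. The learner then executes some sequential plan, which need not be related to $\tau$. By Lemma 4.2, the updated $M_K$ contains that plan. A new local fact must therefore have been recorded.

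Call a round *productive* if it records a new local fact or begins with a set $R$ that is not bad. Given the past, each round is productive with probability at least $\rho$. The number of productive rounds thus stochastically dominates a binomial variable with mean $n\rho\ge4u$. By (2), it exceeds $u$ except with probability $e^{-u}\le\delta/4$.

At most $U<u$ rounds can record a new local fact. So some round begins with a set that is not bad, and coverage does not decrease afterwards. The total failure probability is at most $3\delta/4$. □

## 5 A Lower Bound for Safe Online Learners

### 5.1 The Domain

Let $N_A\ge2$, $N_F\ge2kN_A$, and $1\le\kappa\le k-1$. The objects are *jobs*. There are $k-1$ *workers*, each with $N_A$ lifted actions $\alpha(x)$ of its own. The last agent is a *dispatcher*, with actions $\mathit{start}$ and $\mathit{bypass}(x)$.

The fluents are $\mathit{started}$, $\mathit{key}$, one fluent $\mathit{ok}_\alpha(x)$ for each worker action $\alpha$, and
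$$F=N_F-(k-1)N_A-2\ \ge\ N_F/2$$
unary fluents called *flags*. The real model $M^*$ is as follows.

| Action | Preconditions | Effects |
|---|---|---|
| $\alpha(x)$ | $\mathit{started}$, $\mathit{ok}_\alpha(x)$ | all flags of $x$ |
| $\mathit{start}$ | none | $\mathit{started}$ |
| $\mathit{bypass}(x)$ | $\mathit{key}$, $\neg\mathit{started}$ | all flags of $x$ |

A *crew* is a set of $\kappa$ lifted actions of distinct workers. There are $B'=\binom{k-1}{\kappa}N_A^\kappa$ crews.

A problem assigns each job a crew and a set of *missing* flags. Initially, $\mathit{started}$ and $\mathit{key}$ are false, and $\mathit{ok}_\alpha(x)$ holds exactly when $\alpha$ is in the crew of $x$. The flags of $x$ are true except for the missing ones. The goal is to make all flags of all jobs true.

The problem's *requirements* are the pairs $(C,f)$ such that some job has crew $C$ and is missing $f$. We also use a fixed *trivial* problem, with one job, no missing flags, and all $\mathit{ok}$ fluents false.

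If the goal does not hold, the team executes $\mathit{start}$ if necessary. It then takes the unfinished jobs in turn, and executes the crew of each as one joint action. No action changes $\mathit{key}$, so $\mathit{bypass}$ is never executable in these problems. Its purpose is to prevent the learner from drawing conclusions from the solvability of a problem.

### 5.2 Theoretical Analysis

Call a flag $f$ *untouched* if the learner has not yet acted in any problem in which $f$ is missing. Call $(C,f)$ *demonstrated* if it was a requirement of a problem handed to the team.

**Lemma 5.1.** *Suppose that $f$ is untouched and $(C,f)$ has not been demonstrated. Let $\Pi$ have requirement $(C,f)$. If $\Pi$ is posed next, a safe learner does not act in it. If instead a safe learner returns a model at this point, that model does not solve $\Pi$.*

*Proof.* Obtain $M_{C,f}$ from $M^*$ by two changes. Remove $f$ from the effects of the actions in $C$, and remove $\mathit{key}$ from the preconditions of $\mathit{bypass}$.

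We first show that $M_{C,f}$ is consistent with the history. Every problem is solvable in it by bypassing all jobs. No observed triplet uses $\mathit{bypass}$. Any other triplet of $M^*$ is also a triplet of $M_{C,f}$, unless it makes some $f(x)$ true while all its actions on $x$ come from $C$.

The learner has produced no such triplet, because $f$ is untouched. Whenever the team made $f(x)$ true, it used a crew $C'\ne C$. Since $|C'|=|C|$, that crew has an action outside $C$. So $M_{C,f}$ is consistent.

Let $x$ be a job of $\Pi$ that has crew $C$ and is missing $f$. The $\mathit{ok}$ fluents never change, so in $M_{C,f}$ only $\mathit{bypass}(x)$ can make $f(x)$ true. Under $M^*$, the only joint action executable in the initial state is $\{\mathit{start}\}$. Under $M_{C,f}$, it disables $\mathit{bypass}$ permanently and makes the goal unreachable. Hence a safe learner cannot act.

Finally, a plan of the returned model must be valid in both $M^*$ and $M_{C,f}$. The first model forbids $\mathit{bypass}$, and the second requires it. □

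**Theorem 5.2.** *For every finite $L\ge1$ and $0<\epsilon\le1/4$, this domain has a problem distribution, with at most $L$ ambiguous changes per demonstration, for which the following holds. Suppose that a safe learner uses $T$ rounds and attains coverage at least $1-\epsilon$ with probability at least $1/2$. Let $\bar m>0$ bound its expected number of demonstrations of nontrivial problems, and put $\theta=16L\bar m/(FB')$. Then*
$$\theta>\tfrac12\qquad\text{or}\qquad\epsilon\,T\,\theta^L>\frac F{64}.$$

*Proof.* With probability $1-4\epsilon$, pose the trivial problem. Otherwise, choose a flag $f$ uniformly and create $L$ jobs with independent uniform crews, each missing only $f$. We call this an $f$-problem. A demonstration has at most one ambiguous change per job.

Assume that both inequalities fail, and let $d=16\bar m/F$. A flag $f$ becomes *heavy* once more than $d$ of its problems have been demonstrated. The expected number of flags that become heavy is at most $\bar m/d=F/16$. While $f$ is not heavy, at most $Ld=\theta B'$ requirements $(C,f)$ have been demonstrated.

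Call a round *lucky for $f$* if it poses an $f$-problem, $f$ is not yet heavy, and all the problem's requirements have already been demonstrated. The new crews are independent of the history. Thus, however the learner selects its demonstrations, a round is lucky for some flag with conditional probability at most $4\epsilon\theta^L$. The expected number of lucky rounds is at most $4\epsilon T\theta^L\le F/16$.

Call a flag *quiet* if it never becomes heavy and has no lucky round. The expected number of flags that are not quiet is at most $F/8$. By Markov's inequality, more than half of the flags are quiet with probability at least $3/4$.

By induction over the rounds and Lemma 5.1, a quiet flag $f$ remains untouched. The same lemma shows that the returned model solves an $f$-problem only if all its requirements were demonstrated. This holds for a fraction at most $\theta^L\le1/2$ of the $f$-problems.

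Hence, with probability at least $3/4$, the unsolved problems have probability greater than $4\epsilon\cdot\frac12\cdot\frac12=\epsilon$. This contradicts the assumed success probability. □

**Remark 5.3.** For a learner that never acts, all flags remain untouched and lucky rounds play no role. The proof then gives $\theta>1/2$. Taking $L=1$ and $\bar m=4\epsilon T$, watching requires $\Omega(N_FB'/\epsilon)$ rounds even with one ambiguous change per demonstration. The savings for small $L$ therefore come from acting, and not merely from restricting the demonstrations.

## 6 The Online Sample Complexity

Let $\mathcal C_L$ be the class of environments with $k$ agents, at most $N_A$ lifted actions per agent, and at most $N_F$ lifted fluents, in which:

- every action and fluent has at most one parameter, where the acting agent is part of the action's name;
- demonstrations use at most $\kappa$ concurrent actions and have at most $L$ ambiguous changes.

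The class $\mathcal C_\infty$ contains the propositional domains in the lower bound of Mordoch et al. Throughout this section we assume
$$N_A\ge2,\qquad N_F\ge2N,\qquad2\le\kappa\le k/2,\qquad0<\epsilon\le\tfrac14,\qquad e^{-NN_F}\le\delta\le\tfrac12,$$
where $N=kN_A$. Since $B\ge\binom k2N_A^2$, we have $B\ge3N$ and $B\ge N^2/4$. Also, $B'=(1-\kappa/k)B\ge B/2$.

**Theorem 6.1.** *Let $h=\min\{L,\lfloor\log_2B\rfloor\}$. For an absolute constant $c$, the online sample complexity of $\mathcal C_L$ satisfies*
$$\frac1{512}\cdot\frac{N_FB^{h/(h+1)}}{\epsilon h}\ \le\ T(\epsilon,\delta)\ \le\ c\,N^{1/(h+1)}\cdot\frac{N_FB^{h/(h+1)}}{\epsilon h}.$$
*In particular, the online sample complexity of $\mathcal C_\infty$ is $\Theta\big(N_FB/(\epsilon\log B)\big)$.*

*Proof. Lower bound.* Apply Theorem 5.2 with $h$ in place of $L$ and with $\bar m=4\epsilon T$. Then $\theta=64h\epsilon T/(FB')$, and the two alternatives become
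$$\epsilon T>\frac{FB'}{128h}\qquad\text{or}\qquad(\epsilon T)^{h+1}>\Big(\frac F{64}\Big)^{h+1}\Big(\frac{B'}h\Big)^h.$$
Either implies $\epsilon T>F(B')^{h/(h+1)}/(128h)$. Now use $F\ge N_F/2$ and $B'\ge B/2$.

*Upper bound.* A lifted action has at most one slot for each lifted literal, so we may take $U=6NN_F$. Then $6NN_F\le u\le8NN_F$.

A joint fact is determined by a lifted literal and by between $2$ and $\kappa$ lifted actions of distinct agents. The numbers $\binom kjN_A^j$ at least double with each increase of $j$ up to $\kappa$. We may therefore take $V=4N_FB$.

Put $\lambda=V/u$. Then $\max\{3/2,\sqrt B/4\}\le\lambda\le B$, so $\log\lambda=\Theta(\log B)$. We apply Theorem 4.5 in two cases.

*Case 1: $L+1\le\log_2\lambda$.* Here $h=L$. Choose
$$x=2\lambda^{-1/(L+1)}\le1,\qquad r=u+\lceil4xV/L\rceil.$$
By (1),
$$\Gamma(r)\le\lambda^{L/(L+1)}\big(e^{1/4}/2\big)^L\le\lambda^{L/(L+1)}/L.$$
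Moreover, $4xV/L=8u\lambda^{L/(L+1)}/L$ and $\lambda^{L/(L+1)}\ge2^L\ge L$. Hence $m+n=O(u\lambda^{L/(L+1)}/(\epsilon L))$ rounds suffice. The claim follows from
$$u\lambda^{L/(L+1)}=u^{1/(L+1)}V^{L/(L+1)}\le8N_FN^{1/(L+1)}B^{L/(L+1)}.$$

*Case 2: $L+1>\log_2\lambda$.* Choose $r=u+\lceil2V/\log_2\lambda\rceil$. By (1), $\Gamma(r)\le\sqrt\lambda$. Since $u\le u\sqrt\lambda=V/\sqrt\lambda=O(V/\log\lambda)$, it suffices to take
$$m+n=O\Big(\frac V{\epsilon\log\lambda}\Big)=O\Big(\frac{N_FB}{\epsilon\log B}\Big).$$
In this case $h=\Theta(\log B)$, so $B^{h/(h+1)}/h=\Theta(B/\log B)$. □

Demonstrations may cost much more than other rounds. The next result describes how the two resources trade off.

**Corollary 6.2.** *Fix $\epsilon$. Below, $c_1$ is sufficiently large and $c_2>0$ is sufficiently small. Constants may depend on $\epsilon$, and in part (a) on $L$.*

*(a) Fix a finite $L$, and allow $m$ demonstrations, where $c_1NN_F\le m\le c_2N_FB$. The number of rounds needed for $\mathcal C_L$ is*
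$$\Omega\big(N_F(N_FB/m)^L\big)\qquad\text{and}\qquad O\big(m+NN_F(N_FB/m)^L\big).$$

*(b) Allow $T\ge c_1N_FB$ rounds. The number of demonstrations needed for $\mathcal C_\infty$ is*
$$\Omega\Big(\frac{N_FB}{\log(T/N_F)}\Big)\qquad\text{and}\qquad O\Big(NN_F+\frac{N_FB}{\log(T/N_F)}\Big).$$

*Proof.* (a) In Theorem 5.2 we have $\theta\le64Lm/(N_FB)\le1/2$. The second alternative therefore holds and gives the lower bound. For the upper bound, take $r=\lfloor\epsilon m/4\rfloor$, which lies between $u$ and $V$. With $x=r/V$, (1) gives $\Gamma(r)\le e(V/r)^L$. Apply Theorem 4.5.

(b) Apply Theorem 5.2 with $L=\lceil\log_2(32T/N_F)\rceil$. If $\theta\le1/2$, then $\epsilon T\theta^L\le N_F/128\le F/64$, which that theorem excludes. Thus $\bar m>FB'/(32L)$.

For the upper bound, put $g=\epsilon T/(16eu)$. Since $N\le2\sqrt B\le2\sqrt{T/N_F}$, we have $g\ge2$ and $\log g=\Theta(\log(T/N_F))$ for large $c_1$. Take $r=u+\lceil V/\log_2g\rceil$, so that $\Gamma(r)\le g$. Theorem 4.5 applies with $n=\lceil T/4\rceil$ and $m=\lceil4r/\epsilon\rceil$. For large $c_1$ we have $m\le T/2$, so these rounds fit within $T$. □

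The lower bound in Theorem 6.1 uses several jobs. When there are enough fluents, a logarithmic limit holds even for propositional domains.

**Proposition 6.3.** *If also $N_F\ge4\lceil\log_2(N_FB)\rceil^2$, then the propositional environments in $\mathcal C_\infty$ require $\Omega\big(N_FB/(\epsilon\log(N_FB))\big)$ rounds. This matches Theorem 6.1 when $N_F\le B^{O(1)}$.*

*Proof.* Use the domain of Section 5.1 with a single job, and drop the job parameter. The proof of Lemma 5.1 is unchanged. Let $q=\lceil\log_2(FB')\rceil$ and $r=F/(2q)$. The hypothesis gives $r\ge q$.

With probability $4\epsilon$, pose a problem with a uniform crew, whose missing flags are given by $q$ independent uniform draws. Otherwise pose the trivial problem. Suppose that $T\le FB'/(48\epsilon q)$.

The number of appearances of a given crew is binomial with mean at most $r/6$. By (2), the probability that some crew appears at least $r$ times is at most $B'2^{-q}\le1/F\le1/8$.

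A crew that has appeared fewer than $r$ times occurs in at most $rq=F/2$ demonstrated requirements. So a round poses such a crew, with all requirements already demonstrated, with conditional probability at most $4\epsilon2^{-q}$. The probability that this ever happens is at most $4\epsilon T2^{-q}\le1/8$.

With probability at least $3/4$, neither event occurs. By Lemma 5.1, all flags then remain untouched, and the returned model fails with probability at least $4\epsilon(1-2^{-q})>\epsilon$. □

## 7 Discussion: Beyond the Assumptions

**Unrestricted concurrency.** Suppose that all $k$ agents may act together, with the other restrictions on $\mathcal C_L$ unchanged. Fix a finite $L$, together with $N_A\ge2$, $\epsilon\le1/4$, and $\delta\le1/2$. Let $N_F\ge2N$ be polynomial in $k$.

For an upper bound, take $V=2N_F(N_A+1)^k$, $x=V^{-1/(L+1)}$, and $r=u+\lceil V^{L/(L+1)}\rceil$ in Theorem 4.5. By (1), $\Gamma(r)\le eV^{L/(L+1)}$. For a lower bound, use Theorem 5.2 with the crew size that maximizes $B'$, so that $B'\ge((N_A+1)^{k-1}-1)/(k-1)$. Up to factors polynomial in $k$, the online sample complexity is therefore
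$$(N_A+1)^{kL/(L+1)}.$$

**Resets.** If a demonstrated problem could be restarted, the learner could replay the team's plan sequentially. Every demonstration would become an ordinary SAM trajectory, and the sample bound of Juba, Le, and Stern (2021) would apply. The exponential cost in our setting is the cost of waiting for a problem in which practice is safe.

**Risk.** Like the lower bound of Mordoch et al., ours concern learners that are always safe. They do not apply to learners that accept a small probability of failure.

## 8 Conclusion and Future Work

A learner can beat the lower bound for concurrent observations without taking any risk, and it can do so while returning a separate model for each agent. In the class of Section 6, the worst-case saving is exactly a factor $\Theta(\log B)$. With a fixed bound $L$ on ambiguous changes, $B$ is replaced by $B^{L/(L+1)}$, up to a factor $O(N^{1/(L+1)})$.

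That factor remains open for $L<\log_2N$, and it is significant when $\kappa$ is small. It is also open whether comparable savings are possible when planning time is limited. Our results are theoretical, and it would be useful to measure how often certified plans arise on the standard multi-agent benchmarks.
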